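# The Exact Rate of Data Nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data net, as defined by Effros and Schulman, is a finite set of points that can stand in for all possible codewords in $K$-clustering with the $\ell_2^2$ distortion measure. Their nets in $\mathbb R^d$ have size $(1/\varepsilon)^{d+1}e^{d\log d+O(d)}(K^4+K^2/\varepsilon^2)$. We determine the exact exponent of the best possible size. For fixed $0<\varepsilon<1$ and $R\ge0$, with $K=2^{Rd+o(d)}$ and $d\to\infty$, the smallest data net for a worst-case source has size

$$K\left(\frac{\sqrt{1+\varepsilon}}{\sqrt{1+\varepsilon-4^{-R}}-\sqrt{1-4^{-R}}}\right)^{d+o(d)}.$$

The memoryless Gaussian source attains this exponent. In particular, the size is $(1+1/\varepsilon)^{d/2+o(d)}$ even for one codeword. We also bound the exponents of a relaxed kind of net and of Shenmaier's approximate centers collections; these bounds meet as $R\to\infty$. All results concern size rather than construction time.

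## I Introduction

A recurring lesson of source coding is that geometric quantities which are hard to evaluate in any one dimension obey simple laws when the dimension grows and the number of bits per coordinate is held fixed. The optimal distortion of a vector quantizer is the classic example. We show that such a law also governs the number of candidates from which the codewords of a quantizer are chosen.

We study the data nets of Effros and Schulman [5]. A *source* is a distribution $p$ on $\mathbb R^d$ with finite second moment. Let $\Delta$ be the least expected squared error achievable with $K$ codewords, and let $\rho(A,z)=\int_A\|x-z\|^2\,dp(x)$. A *data net* consists of a finite set $\mathcal Z\subset\mathbb R^d$, Borel regions $\{A_z\}_{z\in\mathcal Z}$, and a map $\zeta:\mathbb R^d\to\mathcal Z$ with two properties.

1. *Additive:* $\rho(A_z,z)\le\varepsilon\Delta/K$ for every $z\in\mathcal Z$.
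2. *Multiplicative:* $\|x-\zeta(\mu)\|^2\le(1+\varepsilon)\|x-\mu\|^2$ whenever $x\notin A_{\zeta(\mu)}$.

Whatever the encoder, replacing each of $K$ codewords $\mu$ by $\zeta(\mu)$ increases the distortion by a factor of at most $1+2\varepsilon$. One net therefore serves for a whole family of network quantizers. The nets of [5] have size $(1/\varepsilon)^{d+1}e^{d\log d+O(d)}(K^4+K^2/\varepsilon^2)$. This bound does not say whether a bounded number of bits per coordinate suffices to name a net point, or even whether the size must depend on $d$.

Several related discretizations have been studied. In fixed dimension, Matoušek [14] gives candidate sets of size $O(n\varepsilon^{-d}\log(1/\varepsilon))$ for $n$ data points, and Har-Peled and Kushal [10] give coresets of size $O(K^3/\varepsilon^{d+1})$. Coresets can also be made independent of $d$ [7]. The closest object to a data net is Shenmaier's *$a$-collection* [17] for a finite set $S$. This is a set that contains, for each $\mu\in\mathbb R^d$, a point $z$ with $\|x-z\|\le a\|x-\mu\|$ for all $x\in S$. For $|S|=n$ and $a=1+\delta$, Shenmaier constructs collections of size $2^{O(d)}\delta^{-2d}\log(2/\delta)\,n$. He also reports a lower bound of $n^{\Omega(1/\delta)}$ in unrestricted dimension, and singles out logarithmic dimension as a case of interest.

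The contribution of this paper is a lower bound on the size of data nets, together with a construction that has the same exponent. Throughout, $0<\varepsilon<1$, $\lg=\log_2$, and

$$a=\sqrt{1+\varepsilon},\qquad \Gamma(b)=\frac{a}{\sqrt{a^2-b^2}-\sqrt{1-b^2}}=\frac a\varepsilon\left(\sqrt{a^2-b^2}+\sqrt{1-b^2}\right)\quad(0\le b\le1).$$

Let $N(K,\varepsilon,d)$ be the supremum, over sources on $\mathbb R^d$, of the size of the smallest data net.

**Theorem 1** *Fix $0<\varepsilon<1$ and $R\ge0$, and let $K=K(d)$ satisfy $(\lg K)/d\to R$. Then*

$$\lim_{d\to\infty}\frac1d\lg N(K,\varepsilon,d)=R+\lg\Gamma(2^{-R}).$$

*The same limit holds for the smallest data net of the standard Gaussian source, and for the supremum over uniform distributions on finite training sets.*

Thus naming a net point takes $\lg\Gamma(2^{-R})$ more bits per coordinate than naming a codeword. This excess rises from $\frac12\lg(1+1/\varepsilon)$ at rate zero to $\lg\frac a{a-1}$ at high rate. Up to constant factors, $\Gamma(2^{-R})$ equals $\sqrt{\varepsilon+\min\{R,1\}}/\varepsilon$.

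There are also bounds for finite $d$.

**Theorem 2** *Let $d\ge3$, $K\ge1$ and $0<\varepsilon<1$.*

*A. (Lower bound): If $K\ge200d$, then*
$$N(K,\varepsilon,d)\ge\frac{K}{1200\,d^{3/2}}\;\Gamma\!\left((200d/K)^{1/(d-1)}\right)^{d-1}.$$

*B. (Upper bound): For $P=(d\lg(2K)/\varepsilon)^{c}$, where $c$ is an absolute constant,*
$$N(K,\varepsilon,d)\le PK\;\Gamma\!\left((PK)^{-1/d}\right)^d.$$

The definition of a data net allows one exceptional region per net point. For quantizer design it would be enough to have one per $\mu$. Let

$$H(\mu,z)=\{x:\|x-z\|>a\|x-\mu\|\}$$

be the set of points harmed when $\mu$ is replaced by $z$. Call $\mathcal Z$ a *loose net* if every $\mu\in\mathbb R^d$ has some $z\in\mathcal Z$ with $\rho(H(\mu,z),z)\le\varepsilon\Delta/K$.

**Theorem 3** *Fix $0<\varepsilon<1$ and $R>\lg a$, and let $(\lg K)/d\to R$. Let $L_d$ be either the worst-case size of the smallest loose net for a source on $\mathbb R^d$, or the worst-case size of the smallest $a$-collection for $K$ points in $\mathbb R^d$. Then*

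$$R+\lg\frac a\varepsilon+\lg(1-4^{-R})-o(1)\;\le\;\frac1d\lg L_d\;\le\;R+\lg\frac a\varepsilon+o(1).$$

In the limit of high rate, the relaxation therefore saves exactly $\lg(1+a)$ bits per coordinate, which is about one bit for small $\varepsilon$. In the same limit, for $1<a<\sqrt2$, the optimal size of an $a$-collection per data point is exponential in $d$ with base $a/(a^2-1)$.

Section III derives Theorems 1 and 2 from the results of Sections IV and VI. Section V proves Theorem 3.

## II Preliminaries

We assume $d\ge3$. Write $B(y,r)$ for the open ball of radius $r$ about $y$, and $\omega$ for the volume of $B(0,1)$. A *shell* is a set $\{x:r_1<\|x-y\|<r_2\}$ with $0\le r_1<r_2\le\infty$. Completing the square gives

$$H(\mu,z)=B\!\left(\mu+\frac{\mu-z}{\varepsilon},\ \frac{a\|\mu-z\|}{\varepsilon}\right).\tag{1}$$

The function $\Gamma$ is decreasing, with $\Gamma(0)=a/(a-1)\le4/\varepsilon$ and $\Gamma(1)=a/\sqrt\varepsilon>\sqrt2$. For $0<b\le1$, define the *angles of $b$* by

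$$\varphi=\arcsin b,\qquad\psi=\arcsin(b/a),\qquad\theta=\varphi-\psi.$$

Expanding $\sin(\varphi-\psi)$ shows that

$$\sin\theta=b/\Gamma(b).\tag{2}$$

In particular $\varepsilon b/4\le\theta<\pi/4$.

Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^d$. A cap of angular radius $\alpha$ has measure $v(\alpha)=c_d\int_0^\alpha\sin^{d-2}t\,dt$, where $1/2\le c_d\le\sqrt d$. As $d\to\infty$, $v(\alpha)=(\sin\alpha)^{d+o(d)}$ for fixed $\alpha<\pi/2$, and $v(\alpha)\to1$ for fixed $\alpha>\pi/2$. A unit vector at angle at least $\varphi\le\pi/2$ from a ray through the origin is at distance at least $\sin\varphi$ from that ray. Hence, for every $z\in\mathbb R^d$,

$$\sigma\{u:\|u-z\|<\sin\varphi\}\le v(\varphi).\tag{3}$$

We use three classical results.

*Lévy's isoperimetric inequality* (see [8]). Let $\alpha,\psi>0$ and $\alpha+\psi\le\pi$. If a closed subset of the sphere has measure at least $v(\alpha)$, then the points at angle less than $\psi$ from it have measure at least $v(\alpha+\psi)$.

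*The Brunn–Minkowski inequality* (see [9]). For a nonempty bounded Borel set $E$, $\operatorname{vol}(E+B(0,r))^{1/d}\ge\operatorname{vol}(E)^{1/d}+r\omega^{1/d}$.

*The hitting set theorem*, also called the epsilon-net theorem [12, 2]. Let $\nu$ be a measure of total mass at most $w$, where $w\ge2$, and let $\mathcal F$ be a family of VC dimension at most $k$. Then some $O(kw\log w)$ points, which may be taken from any set carrying $\nu$, meet every $F\in\mathcal F$ with $\nu(F)\ge1$. We apply this only to semialgebraic families, for which its measurability conditions hold.

## III The Main Bounds

### A The Lower Bound

Call a source *$(\eta,\beta)$-spherical* if $X\sim p$ can be coupled with $U\sim\sigma$ so that $\Pr(\|X-U\|\le\eta\mid U)\ge\beta$ almost surely. Section VI-A proves the following.

**Theorem 4** *Let $p$ be $(\eta,\beta)$-spherical, and let $0<\psi<\varphi\le\pi/2$ and $0<\alpha\le\pi/2$ be any angles satisfying*

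$$a(\sin\psi+\eta)\le\sin\varphi-\eta,\tag{4}$$

$$\beta(\sin\varphi-\eta)^2\,\big(v(\alpha+\psi)-v(\varphi)\big)>\varepsilon\Delta/K.\tag{5}$$

*Then every data net for $p$ has more than $1/v(\alpha)$ points.*

**Proof of Theorem 2A:** Take $p=\sigma$, $\eta=0$ and $\beta=1$. Let $\varphi,\psi,\theta$ be the angles of $b=(200d/K)^{1/(d-1)}$, and let $\alpha=\theta(1+1/d)$. Then (4) holds with equality.

We have $v(\varphi)\ge c_db^{d-1}/(d-1)\ge1/K$. A maximal set of unit vectors with pairwise angles greater than $2\varphi$ therefore has at most $K$ members. Using it as a codebook gives $\Delta\le4\varphi^2\le\pi^2b^2$.

Since $\alpha+\psi=\varphi+\theta/d$ and $\sin(\varphi+t)\ge b\cos t$ for $0\le t\le\theta/d$,

$$v(\alpha+\psi)-v(\varphi)\ge c_d\,\frac\theta d\left(b\cos\frac\theta d\right)^{d-2}\ge\frac{\varepsilon b^{d-1}}{16d}=\frac{12.5\,\varepsilon}K.$$

This proves (5). Finally, $\sin\alpha\le(1+1/d)\sin\theta$, so

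$$v(\alpha)\le\sqrt d\,\alpha\sin^{d-2}\alpha\le6\sqrt d\,\sin^{d-1}\theta.$$

Theorem 4 and (2) give the claim. □

### B The Upper Bound

Let $S$ be a finite nonempty set, whose points we call *sites*. A *cell* is a triple $(W,z,A)$, with $W\subseteq\mathbb R^d$ and $z\in\mathbb R^d$, in which $A$ is a ball or shell containing no site and $H(\mu,z)\subseteq A$ for every $\mu\in W$. The cell is *flexible* if $W$ is at positive distance from the complement of $A$. A *cell cover* is a finite family of cells whose sets $W$ cover $\mathbb R^d$, and whose inflexible members have distinct points $z$.

**Theorem 5** *Every set of at most $M$ sites, $M\ge2$, has a cell cover of size at most*
$$(d/\varepsilon)^{O(1)}\,M\log M\;\Gamma(M^{-1/d})^d.$$

The cells are described in Sections IV-B and IV-C and counted in Section VI-B.

Put $\varepsilon_0=\varepsilon(1-\frac1{2d})$, $a_0=\sqrt{1+\varepsilon_0}$ and $a_1=(a_0+a)/2$. The data net is built as follows.

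1. Choose the sites by Lemma 1 of Section IV-A, with this $a_1$.
2. Take the cell cover of Theorem 5, with $\varepsilon_0$ in place of $\varepsilon$.
3. Make all the points $z$ distinct by moving the point of each flexible cell by less than $(a_1-a_0)\operatorname{dist}(W,\mathbb R^d\setminus A)$.
4. Let $\mathcal Z$ consist of these points. Put $A_z=\bigcup_{\mu\in W}H(\mu,z)$, and let $\zeta(\mu)$ be the point of any cell with $\mu\in W$.

**Proof of Theorem 2B:** The multiplicative property holds by the definition of $A_z$. After Step 3, each cell satisfies $\|x-z\|\le a_1\|x-\mu\|$ for all $x\notin A$ and $\mu\in W$. Lemma 1 then gives the additive property.

Since $a-a_1\ge\varepsilon/(12d)$, there are at most $M=(d/\varepsilon)^{O(1)}K\lg(2K)$ sites. By the second expression for $\Gamma$, replacing $\varepsilon$ by $\varepsilon_0$ multiplies $\Gamma^d$ by at most $(\varepsilon/\varepsilon_0)^d\le2$. The bound follows from Theorem 5 and the monotonicity of $\Gamma$. □

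### C The Rate

**Proof of Theorem 1:** The upper bound follows from Theorem 2B and the continuity of $\Gamma$, because $P=2^{o(d)}$.

For the lower bound, rescale the Gaussian to have covariance $I/d$, which does not affect the size of its nets. Its norm and direction are independent, so for every fixed $\eta>0$ it is $(\eta,1-o(1))$-spherical. To obtain a training set, partition the sphere into pieces of equal measure and diameter at most $\eta$ (see [6]), and take one point from each piece. This source is $(\eta,1)$-spherical. Both sources have $\Delta\le1$.

*Case 1: $R>0$.* Let $\varphi,\psi,\theta$ be the angles of $b=2^{-R}$, and fix $\alpha\in(\theta,\pi/2)$. Choose $\psi'\in(0,\psi)$ with $\alpha+\psi'>\varphi$, and then $\eta>0$ so that (4) holds for $\psi'$. For some $b'>b$ and all large $d$, we have $v(\alpha+\psi')-v(\varphi)\ge(b')^d$. Since $1/K=b^{d+o(d)}$, condition (5) holds for large $d$. By Theorem 4, every data net has at least $(\sin\alpha)^{-d+o(d)}$ points. Let $\alpha\downarrow\theta$ and use (2).

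*Case 2: $R=0$.* Fix $b\in(\sqrt\varepsilon,1)$, with angles $\varphi$ and $\psi$, and fix $\alpha\in(\pi/2-\psi,\pi/2)$. Choose $\psi'<\psi$ with $\alpha+\psi'>\pi/2$. Then choose $\eta>0$ so that (4) holds for $\psi'$ and $(b-\eta)^2>\varepsilon$. Now $v(\alpha+\psi')-v(\varphi)\to1$, so (5) holds for large $d$ and every $K\ge1$. Apply Theorem 4, let $\alpha\downarrow\pi/2-\psi$, and let $b\uparrow1$. Then $\sin\alpha\to\sqrt{1-1/a^2}=1/\Gamma(1)$. □

## IV Construction of a Data Net

### A The Sites

The first step replaces the source by a finite set. As in sensitivity sampling [13], points are weighted by their contribution to the optimal distortion.

**Lemma 1** *Let $1<a_1<a$ and $w=16K/(\varepsilon(a-a_1)^2)$. Every source has a set of $O(dw\log w)$ sites with the following property. If $A$ is a ball or shell containing no site, and $\|x-z\|\le a_1\|x-\mu\|$ for all $x\notin A$ and $\mu\in W$, then*
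$$\rho\Big(\bigcup_{\mu\in W}H(\mu,z),\,z\Big)\le\varepsilon\Delta/K.$$

**Proof:** Let $Q$ be an optimal codebook and $f(x)=\operatorname{dist}(x,Q)$. Balls and shells have VC dimension $O(d)$. Take as sites the points of $Q$ together with, if $\Delta>0$, a hitting set for the measure $(w/\Delta)f^2\,dp$. Every ball or shell $A$ without sites then has $\int_Af^2\,dp\le\Delta/w$.

Let $x\in H(\mu,z)$ with $\mu\in W$. Then $x\in A$. The codeword nearest to $x$ is outside $A$, so

$$\|x-z\|\le f(x)+a_1\big(\|x-\mu\|+f(x)\big)\le(1+a_1)f(x)+\frac{a_1}a\|x-z\|.$$

Hence $\|x-z\|\le4f(x)/(a-a_1)$. Squaring and integrating proves the lemma. □

### B The Levels and the Shell Cells

Distances between sites may range over arbitrarily many scales. We organize them in a standard hierarchy of separated sets (compare [11]), taking care to lose no factor exponential in $d$.

Let $|S|\le M$ and $D(x)=\operatorname{dist}(x,S)$. Let $\Lambda\ge16/\varepsilon$ be a power of two. Choose sets $S_i\subseteq S$ for $i\in\mathbb Z$, with $S_{i+1}\subseteq S_i$, such that the points of $S_i$ are more than $2^i/\Lambda$ apart and every site is within $2^i/\Lambda$ of $S_i$. To do so, start with a single site for all large $i$ and extend greedily as $i$ decreases.

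A point of $S_i$ is *crowded* if another point of $S_i$ lies within $\Lambda2^i$ of it. Let $C_i$ be the set of crowded points. A point $\mu\in\mathbb R^d$ is *hard at level $i$* if

$$2^i\le D(\mu)<2^{i+1}\quad\text{and}\quad\operatorname{dist}(\mu,C_i)\le3\cdot2^i.$$

**Lemma 2**

*A. (Crowded sites): $\sum_i|C_i|=O(M\log\Lambda)$.*

*B. (Shell cells): The points that are not hard at any level are covered by $O(M\log\Lambda)$ cells with $z\in S$. Each site is the point of at most one inflexible cell.*

*C. (Volume): If $0<r\le\Lambda2^i/4$, then the set of $y$ with $D(y)\le r$ and $\operatorname{dist}(y,C_i)\le\Lambda2^i/4$ has volume at most $|C_i|\,\omega\,(r+2^i/\Lambda)^d$.*

**Proof:** A. Join two points of $C_i$ if they are within $\Lambda2^i$ of each other. This graph has no isolated vertex. Two-coloring a spanning forest and keeping the smaller class therefore gives a dominating set of size at most $|C_i|/2$. So $S_i$ is covered by at most $|S_i|-|C_i|/2$ closed balls of radius $\Lambda2^i$.

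For $j=\lg(2\Lambda^2)$, each such ball contains at most one point of $S_{i+j}$. Thus $|C_i|\le2(|S_i|-|S_{i+j}|)$, and the sum over $i$ is at most $2jM$.

B. If $x\in H(\mu,c)$, then $\|x-c\|>a\,\big|\|x-c\|-\|\mu-c\|\big|$, and so $\|\mu-c\|/2<\|x-c\|<4\|\mu-c\|/\varepsilon$. If $c\in S_i\setminus C_i$, then no site has its distance from $c$ in $(2^i/\Lambda,(\Lambda-1)2^i]$. For such $c$, the sets

$$W=\{\mu:2^i\le\|\mu-c\|\le3\cdot2^i\},\qquad A=\{x:2^{i-1}<\|x-c\|<12\cdot2^i/\varepsilon\}$$

therefore form a cell with $z=c$. Any $\mu$ with $2^i\le D(\mu)<2^{i+1}$ is within $3\cdot2^i$ of $S_i$. It is therefore either hard or in one of these sets $W$.

For each site $c$, merge its cells over each maximal run of consecutive levels at which $c\in S_i\setminus C_i$. Consecutive shells overlap, so the union of the sets $A$ is again a shell. Exactly one run is unbounded below. Add $c$ to its set $W$, which is allowed because $H(c,c)=\emptyset$. The other runs give flexible cells. There are at most $M+\sum_i|C_i|$ runs in all.

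C. Such a $y$ is within $r+2^i/\Lambda$ of some $c\in S_i$. This $c$ is within $\Lambda2^i$ of a point of $C_i$, so it belongs to $C_i$. □

### C The Ball Cells

The hard points will be covered by balls, each placed off center in a larger ball that contains no site. The proportions are chosen so that the count in Section VI-B matches the lower bound.

Let $\varphi,\psi,\theta$ be the angles of $b=M^{-1/d}$, and set

$$q=\frac1{a\cos\theta},\qquad\kappa=qb,\qquad s=(1-q)\cos\psi.$$

Using $a=\sin\varphi/\sin\psi$ and $\varphi=\psi+\theta$, we obtain

$$1-q=\frac{\cos\varphi\sin\theta}{\sin\varphi\cos\theta},\qquad1-qb^2=\frac{\cos\varphi\cos\psi}{\cos\theta},\qquad1-\frac1{a^2q}=\frac{\cos\psi\sin\theta}{\sin\varphi}.$$

In particular $1/a<q<1$. With $\lambda=(1-q)(1-qb^2)$, these identities and (2) give

$$\frac1{a^2q}+\frac{s^2}\lambda=1,\qquad1-\kappa b=s\,\Gamma(b).\tag{6}$$

We also need two crude estimates:

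$$1-\kappa\ge\frac1{2d},\qquad s\le\frac{15}{16}(1-\kappa).\tag{7}$$

The first follows from $\kappa\le2^{-1/d}$. For the second, if $b\ge1/2$, then $1-q\le1-\kappa$ and $\cos^2\psi\le7/8$. If $b<1/2$, then $s\le1-1/a<0.3$ and $1-\kappa>1/2$.

**Lemma 3** *Suppose that $B(y,r)$ contains no site and $\|m-y\|\le\kappa r$. Let $z=y+(m-y)/q$. Then $(B(m,sr),z,B(y,r))$ is a flexible cell.*

**Proof:** We may take $y=0$ and $r=1$, so that $m=qz$ and $\|z\|\le b$. For $\|x\|\ge1$,

$$\|x-m\|^2=q\|x-z\|^2+(1-q)\big(\|x\|^2-q\|z\|^2\big)\ge q\|x-z\|^2+\lambda.$$

By Cauchy–Schwarz and (6),

$$\frac{\|x-z\|}a+s\le\left(\frac1{a^2q}+\frac{s^2}\lambda\right)^{1/2}\big(q\|x-z\|^2+\lambda\big)^{1/2}\le\|x-m\|.$$

Thus $\|x-z\|\le a\|x-\mu\|$ for every $\mu\in B(m,s)$. The cell is flexible because $\kappa+s<1$. □

## V Loose Nets and Collections

This section proves Theorem 3.

### A The Lower Bound

**Lemma 4** *Let $0<b<1/a$, $\varphi=\arcsin b$ and $\gamma=\cos\varphi$. Define $\vartheta\in(0,\pi/2)$ by $\sin\vartheta=\varepsilon b/(a\gamma^2)$. There is a $t>0$ with the following property. If $\|\mu\|=t$ and $H(\mu,z)$ contains no closed cap of the unit sphere of angular radius $\varphi$, then $z\neq0$ and the angle between $z$ and $\mu$ is at most $\vartheta$.*

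**Proof:** The angle $\vartheta$ exists because $a\gamma^2-\varepsilon b=(1-ab)(a+b)>0$. Consider the triangle with vertices $0$, $a^2$ and $e^{2\mathrm i\vartheta}$ in the complex plane, and let $2\chi$ be its angle at $a^2$. Then $\vartheta+\chi<\pi/2$, and

$$\sin^2(\vartheta+\chi)-a^2\sin^2\chi=\frac{\operatorname{Re}\big[(a^2-e^{2\mathrm i\vartheta})e^{2\mathrm i\chi}\big]-\varepsilon}2=\frac{\sqrt{\varepsilon^2+4a^2\sin^2\vartheta}-\varepsilon}2=\frac{\varepsilon b^2}{\gamma^2}.$$

Set $t=\gamma\cos\chi$. The function

$$\ell(x)=\|x-z\|^2-a^2\|x-\mu\|^2+\varepsilon(\|x\|^2-1)$$

is affine, and on the unit sphere it is positive exactly on $H(\mu,z)$. Consider the cap of radius $\varphi$ about the direction of its gradient, or any such cap if $\ell$ is constant. The minimum of $\ell$ on this cap equals the maximum of $\ell$ on $\{y:\|y\|=\gamma\}$. By hypothesis, this value is at most zero.

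Consequently, every $y$ of norm $\gamma$ at angle $\chi$ from $\mu$ satisfies

$$\|y-z\|^2\le a^2\gamma^2\sin^2\chi+\varepsilon b^2=\gamma^2\sin^2(\vartheta+\chi).$$

So $z\ne0$, and $z$ is at angle at most $\vartheta+\chi$ from $y$. To finish, choose $y$ in a plane containing $0$, $\mu$ and $z$, on the opposite side of $\mu$ from $z$. □

**Proof of Theorem 3, lower bound:** Fix $b\in(2^{-R},1/a)$ and use the notation of Lemma 4.

For loose nets, take the source $\sigma$. If $H(\mu,z)$ contains a cap of radius $\varphi$, then (3) gives

$$\rho(H(\mu,z),z)\ge\sin^2(\varphi/2)\big(v(\varphi)-v(\varphi/2)\big)=b^{d+o(d)}.$$

For large $d$ this exceeds $\varepsilon\Delta/K$. For collections, the hitting set theorem supplies, for large $d$, a set $S$ of $K$ points that meets every cap of radius $\varphi$.

In both settings, $z$ can serve $\mu$ only if $H(\mu,z)$ contains no such cap. By Lemma 4, one $z$ serves at most a fraction $v(\vartheta)$ of the sphere of radius $t$. Hence $L_d\ge1/v(\vartheta)=\big(a(1-b^2)/(\varepsilon b)\big)^{d+o(d)}$. Let $b\downarrow2^{-R}$. □

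### B The Upper Bound

**Proof of Theorem 3, upper bound:** We first build an $a$-collection for a set $S$ of at most $M=2^{O(d)}$ sites. Fix $0<\eta<1/2$, and apply Lemma 2 with $\Lambda$ the least power of two above $100/(\varepsilon\eta)$. Constants in this proof may depend on $\varepsilon$ and $\eta$, and $d$ is large. By Lemma 2B, the sites themselves serve every point that is not hard.

Let $g$ be a centered Gaussian vector with covariance $I/d$, and let $D_t(x)=\mathbb E\,D(x+tg)$. This function is 1-Lipschitz in each of $x$ and $t$. We use the Gaussian Poincaré inequality: $\operatorname{Var}f(g)\le1/d$ for every 1-Lipschitz $f$.

Let $\mu$ be hard at level $i$. Since $|D_t(\mu)-D(\mu)|\le t$, some $t\in[2^i/3,\,5\cdot2^i/\varepsilon]$ satisfies $D_t(\mu)=(a+\eta)t$. Round $t$ down to an integer power of $1+1/d$. Then

$$2^{i-2}\le t\le5\cdot2^i/\varepsilon,\qquad D_t(\mu)=(a+\eta+O(1/d))\,t.$$

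There are $O(d)$ possible values of $t$ at each level.

Put $z=\mu-\varepsilon tg$ and $t'=t\sqrt{1-\varepsilon^2}$, so that $\mathbb E\,D_{t'}(z)=D_t(\mu)$. By Chebyshev's inequality, with probability at least $1/2$ we have all of

$$\big|\|g\|-1\big|\le\eta/4,\qquad D(\mu+tg)\ge(a+\eta/2)t,\qquad D_{t'}(z)\le(a+2\eta)t.$$

In this event, $H(\mu,z)$ contains no site, since by (1) it equals $B(\mu+tg,at\|g\|)$. Moreover $z$ belongs to

$$E_{i,t}=\{z:\operatorname{dist}(z,C_i)\le13\cdot2^i,\ D_{t'}(z)\le(a+2\eta)t\}.$$

Because $\omega\le(2\pi e/d)^{d/2}$, the density of $g$ is at most $e^{\eta d/4}/\omega$ wherever $\|g\|\ge1-\eta/4$. The set $F(\mu)=\{z:H(\mu,z)\cap S=\emptyset\}$ therefore meets $E_{i,t}$ in volume at least $\frac12\omega(\varepsilon t)^de^{-\eta d/4}$.

Next we bound the volume of $E_{i,t}$. For each $z\in E_{i,t}$, with probability at least $1/2$ the point $z+t'g$ lies in

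$$Y=\{y:D(y)\le(a+3\eta)t,\ \operatorname{dist}(y,C_i)\le23\cdot2^i/\varepsilon\}.$$

Integrating over $z$ and using Lemma 2C gives

$$\operatorname{vol}(E_{i,t})\le2\operatorname{vol}(Y)\le2|C_i|\,\omega\,((a+4\eta)t)^d.$$

Let $\nu$ be the sum, over all pairs $(i,t)$, of the measures with density $2e^{\eta d/4}/(\omega(\varepsilon t)^d)$ on $E_{i,t}$. Then $\nu(F(\mu))\ge1$ for every hard $\mu$. By Lemma 2A, the total mass of $\nu$ is at most

$$O(d)\,M\,e^{\eta d/4}\big((a+4\eta)/\varepsilon\big)^d.$$

The trace of $F(\mu)$ on points $z_1,\dots,z_k$ is determined by which of the at most $kM$ balls $B(x,\|x-z_j\|/a)$, $x\in S$, contain $\mu$. There are at most $(kM+1)^{d+2}$ such patterns, so the sets $F(\mu)$ have VC dimension $O(d\log(dM))$. Apply the hitting set theorem and add the sites. Since $\eta$ was arbitrary, we obtain an $a$-collection of size $M(a/\varepsilon)^{d+o(d)}$.

For a loose net, fix $a_1\in(1,a)$ and take an $a_1$-collection for the $K2^{o(d)}$ sites of Lemma 1. Applying that lemma with $W=\{\mu\}$ and the ball $A=\{x:\|x-z\|>a_1\|x-\mu\|\}$ shows that this collection is a loose net. Let $a_1\uparrow a$. □

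## VI Proofs

### A The Isoperimetric Bound

If many points $\mu$ share one net point, then concentration of measure forces the union of their harmed sets to be large. The argument is in the spirit of the blowing-up method for converse coding theorems [1].

**Proof of Theorem 4:** Suppose that $|\mathcal Z|\le1/v(\alpha)$. The sets

$$U_z=\{u:\|u\|=1,\ \zeta(u\cos\psi)=z\}$$

partition the sphere, so for some $z$ the closure of $U_z$ has measure at least $v(\alpha)$. Let $T$ consist of the unit vectors that are at angle less than $\psi$ from $U_z$ and at distance at least $\sin\varphi$ from $z$. By Lévy's inequality and (3),

$$\sigma(T)\ge v(\alpha+\psi)-v(\varphi).$$

Let $u'\in T$. Choose $u\in U_z$ with $\langle u,u'\rangle>\cos\psi$, and put $\mu=u\cos\psi$. Then $\zeta(\mu)=z$ and $\|u'-\mu\|<\sin\psi$. By (4), any $x$ within $\eta$ of $u'$ satisfies

$$\|x-z\|\ge\sin\varphi-\eta\ge a(\sin\psi+\eta)>a\|x-\mu\|.$$

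The multiplicative property forces $x\in A_z$. Hence $\rho(A_z,z)\ge\beta(\sin\varphi-\eta)^2\sigma(T)$, which by (5) contradicts the additive property. □

### B The Size of the Cell Cover

We cover the hard points fractionally by ball cells and then round. This method descends from Rogers's random coverings [16]; see [15] for the fractional formulation and [4] for rounding by hitting sets. The sharp constant comes from the Brunn–Minkowski inequality.

**Proof of Theorem 5:** Use the parameters of Section IV-C. Apply Lemma 2 with $\Lambda$ the least power of two above $1000d^2/\varepsilon$. By Lemma 2B, only the hard points remain to be covered.

*The largest cell at a point.* Define

$$r(m)=\max\{r\ge0:\text{some }y\text{ has }\|m-y\|\le\kappa r\text{ and }D(y)\ge r\},\qquad h(m)=s\,r(m).$$

The triangle inequality gives $D(m)\le r(m)\le D(m)/(1-\kappa)$, and the maximum is attained by compactness. By Lemma 3, for $m\notin S$ the ball $B(m,h(m))$ is the set $W$ of a flexible cell.

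We claim that $r(m')\ge r(m)-\|m-m'\|/(1-\kappa)$. Let $y$ attain $r=r(m)$. If $\|m'-y\|\le\kappa r$, then $r(m')\ge r$. Otherwise put

$$r'=\frac{r-\|m'-y\|}{1-\kappa}\ \ge\ r-\frac{\|m-m'\|}{1-\kappa}.$$

We may assume $r'>0$. Move $y$ a distance $r-r'$ toward $m'$. The new point $y'$ has $D(y')\ge r'$ and $\|m'-y'\|=\kappa r'$, so $r(m')\ge r'$. This proves the claim. By (7), $h$ is $\frac{15}{16}$-Lipschitz and $h\le\frac{15}{16}D$.

*The fractional cover.* Let

$$V_i=\{m:D(m)\ge2^{i-1},\ \operatorname{dist}(m,C_i)\le33\cdot2^i\},$$

and let $\nu$ have density $2/(\omega h(m)^d)$ on $\bigcup_iV_i$. For $\mu$ hard at level $i$, let $G(\mu)=\{m:\|m-\mu\|<h(m)\}$. This is the set of centers whose cells cover $\mu$.

If $m\in G(\mu)$, then $\|m-\mu\|<\frac{15}{16}D(m)$. This implies $D(m)\ge D(\mu)/2$ and $\|m-\mu\|\le15D(\mu)$. Therefore $G(\mu)\subseteq V_i$.

For each unit vector $u$ there is a least $t>0$ with $h(\mu+tu)=t$. For $0\le\xi<1$, the point $\mu+\xi tu$ lies in $G(\mu)$, and $h(\mu+\xi tu)\le(2-\xi)t$. Integrating in polar coordinates and using $1/(2-\xi)\ge\xi$, we get

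$$\nu(G(\mu))\ge2d\int_0^1\frac{\xi^{d-1}}{(2-\xi)^d}\,\mathrm d\xi\ge2d\int_0^1\xi^{2d-1}\,\mathrm d\xi=1.$$

*The total mass.* On $V_i$ we have $2^{i-1}\le r(m)\le66d\,2^i$. For $2^{i-1}\le t\le132d\,2^i$, let $E_t=\{m\in V_i:r(m)<t\}$, and suppose that this set is nonempty.

By the definition of $r(m)$, every $y\in E_t+B(0,\kappa t)$ has $D(y)<t$. Such a $y$ is also within $165d\,2^i\le\Lambda2^i/4$ of $C_i$. Since $2^i/\Lambda\le t(1-\kappa)/d$, Lemma 2C and the Brunn–Minkowski inequality give

$$\begin{aligned}
\big(\operatorname{vol}(E_t)/\omega\big)^{1/d}
&\le|C_i|^{1/d}\,t\left(1+\frac{1-\kappa}d\right)-\kappa t\\
&\le|C_i|^{1/d}\,t\left(1+\frac1d\right)(1-\kappa b)\\
&=|C_i|^{1/d}\left(1+\frac1d\right)st\,\Gamma(b).
\end{aligned}$$

The second line uses $b\,|C_i|^{1/d}\le1$ and $1-\kappa\le1-\kappa b$. The third uses (6).

It follows that the part of $V_i$ on which $t/(1+1/d)\le r(m)<t$ has $\nu$-mass at most $2e^2|C_i|\,\Gamma(b)^d$. The set $V_i$ is the union of $O(d\log d)$ such parts. By Lemma 2A, the total mass of $\nu$ is at most

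$$w=O(d\log d\,\log\Lambda)\;M\,\Gamma(b)^d.$$

*Rounding.* Under the map $m\mapsto(m,\|m\|^2-h(m)^2)$, each $G(\mu)$ is the preimage of a halfspace of $\mathbb R^{d+1}$. These halfspaces have VC dimension $d+2$. The hitting set theorem therefore supplies $O(dw\log w)$ points of $\bigcup_iV_i$ that meet $G(\mu)$ for every hard $\mu$. Their cells are flexible and cover all the hard points.

Finally, $\log w=O(\log M+d\log(4/\varepsilon))$. Adding the shell cells of Lemma 2B completes a cell cover of the stated size. □

## VII Discussion

### A The Role of the Exceptional Regions

At rate zero, the lower bound depends on the requirement that all points mapped to $z$ share one region $A_z$. To see this, take $K=1$ and $p=\sigma$, so that $\Delta=1$. For every $\mu$, the set $H(\mu,0)$ meets the sphere within a cap of radius $\arcsin(1/a)$, whose measure tends to zero. For fixed $\varepsilon$ and large $d$, the origin alone is therefore a loose net. Yet the proof of Theorem 1 shows that every data net for this source has at least $(1+1/\varepsilon)^{d/2-o(d)}$ points.

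At rates above $\lg a$, Theorem 3 shows that loose nets also need exponential size. Its two bounds differ by $-\lg(1-4^{-R})$ bits per coordinate, and we have not determined the exact exponent for loose nets or collections at a finite rate.

### B Computation

Theorem 2B removes the factor $e^{d\log d}$ from the size bound of [5] and reduces $K^4$ to $K$ times a polylogarithmic factor. Theorem 1 shows that, for fixed $\varepsilon$ and fixed rate, no further saving by a factor exponential in $d$ is possible.

Our construction starts from an optimal codebook, and we claim no running time for it. Likewise, the lower bounds restrict the size of nets and not the complexity of clustering by other means. We do not know whether nets with the optimal exponent can be built deterministically within the time bound of [5].
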